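\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\train}{C_{\mathrm{train}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Ex}{\mathsf{Ex}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemma*}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Learning to Screen with Overlapping Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An institution has $k$ seats, divided among $d$ quotas, and each person it appoints counts toward every quota that she belongs to. Applications come in one at a time, and each is shortlisted or turned down on the spot. How long must the shortlist be in order to contain the best feasible set of appointments? Cohen, Hassidim, Kaplan, Mansour and Moran showed that for i.i.d.\ applicants, $k$ times a logarithmic factor suffices if the quotas are instead \emph{exclusive}, so that each appointee is charged to only one of them.

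We determine how much of this guarantee survives when quotas overlap. For $k\ge d^6$ and sufficiently many applicants, the optimal worst-case length of the shortlist is
\[
k\cdot 2^{\max\{d-\log_d k,\;0\}\,\pm\, o(d)} .
\]
The lower bound holds even if the distribution is known, and the upper bound needs only one training set. Thus the overhead is exponential in $d$ for $k\le d^{(1-\epsilon)d}$. For $k\ge d^{(1+\epsilon)d}$ we show that $(1+o(1))k$ applicants suffice.

The lower bound amplifies sampling noise with ill-conditioned $0/1$ matrices. The upper bound combines an exchange argument among many optimal solutions with the reverse Minkowski theorem.
\end{abstract}

\section{Introduction}

Selection problems often come with several quotas at once. A fellowship program may limit the awards in each discipline, in each country and at each career stage, and a single fellow then counts toward several limits. Suppose that the program reviews applications as they arrive and must decide at once which to keep. It has last year's applications to learn from. It would like to keep few applications, and still be confident that the best feasible cohort is among them.

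\citet{cohen2019} introduced a model for such screening. There are $n$ items drawn independently from a distribution, $d$ properties, and quotas $k_1,\ldots,k_d$ with sum $k$. Given a training set of $n$ further items, their algorithm retains
\begin{equation}\label{eq:source}
O\bigl(k(\log d+\log\log(n/k)+\log\log(1/\delta))\bigr)
\end{equation}
items in expectation, and these contain an optimal solution with probability $1-\delta$. They have in mind the regime $d\ll k\ll n$. They also assume that the constraints are exclusive: an item with several properties is assigned to just one of them. We ask whether the result can be strengthened by dropping this assumption, so that
\begin{center}
\emph{a selected item takes a seat in every property that it has.}
\end{center}

There are two natural guesses. Items come in $2^d$ types, according to their properties, and keeping about $k$ of the best items of each type always works. One might guess that this cost of $2^dk$ is unavoidable. On the other hand, the relevant statistics of two samples differ by only about $\sqrt k$, which suggests that for $k\gg d$ the training optimum predicts the real one.

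We show that the first guess is right, up to a factor $2^{o(d)}$, even when $k$ is exponential in $d$. The second becomes right only at $k=d^{(1+o(1))d}$. In between, the optimal number of retained items is $k\cdot2^{d-\log_dk\pm o(d)}$: multiplying the number of seats by $d$ only halves the overhead.

The exponent has a simple explanation. A suitable system of $m$ overlapping quotas multiplies a perturbation by about $m^{m/2}$. Hence about $\log_d k$ properties suffice to blow up sampling noise of size $\sqrt k$ into a change of size $k$. In our hard instance the other $d-\log_dk$ properties spell out, in binary, the name of a type of which the optimum needs many items. The noise in the second half of the input decides the name, so in the first half the algorithm has to prepare for almost all names, up to a factor $2^{o(d)}$. The upper bound shows that no instance can do substantially better by using the same properties for both purposes.

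\paragraph{Related work.}
The closest work is that of \citet{cohen2019}, from which we take the screening model and the idea of learning thresholds from one training set. Their lower bound for a known distribution is $\Omega(k\log\log(1/\delta))$. They point out that the offline ranking and voting problems of \citet{celis2018ranking,celis2018voting} allow more general constraints. We know of no earlier bounds for retaining the exact optimum under overlapping constraints.

Shortlists have also been studied in secretary and prophet problems \citep{ezra2018,agrawal2019}, and the sparsifiers of \citet{dughmi2023} play a similar role in stochastic packing. These works aim at an approximately optimal value. That goal is much easier in our setting: once all quotas are $\Omega(\epsilon^{-2}\log d)$, a $(1-\epsilon)$-approximation in expectation needs no surplus items at all \citep{kesselheim2014}. Our lower bound concerns the exact optimum, as does \eqref{eq:source}.

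Technically, our results belong to the sensitivity theory of integer programs. \citet{cook1986} and \citet{hochbaum1990} bound how \emph{far} an optimum can move, and the special case $k\ge d^{(1+\epsilon)d}$ of our upper bound is an argument of their kind. \citet{berndt2021} give programs whose optima move exponentially far. Those programs have $O(d)$ columns, and with so few types one can afford to keep the best $k$ items of each. Screening depends on how \emph{many} coordinates can move far, over all small perturbations together, and this is the quantity that we determine.

The ill-conditioned matrices that we use are due to \citet{alon1997}, who built on \citet{hastad1994}. They were applied to a question from integer programming by \citet{buchin2012}. The reverse Minkowski theorem was conjectured by Dadush and proved by \citet{regev2024}, and \citet{reis2023} used it to obtain faster integer programming algorithms.

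\section{Model and Results}\label{sec:model}

An item $c$ has a value $v(c)\in[0,1]$ and a \emph{type} $\tau(c)\in\{0,1\}^d\setminus\{0\}$, which lists its properties. The quotas form a vector $b=(k_1,\ldots,k_d)$ of positive integers with sum $k$. A set $S$ of items is \emph{feasible} if $\sum_{c\in S}\tau(c)\le b$, and its value is $\sum_{c\in S}v(c)$. Equivalently, each quota must be met exactly, and vacant seats are filled by zero-valued dummies, as in \citet{cohen2019}. A feasible set has at most $k$ items.

A \emph{sample} is a sequence of $n$ items. It is \emph{generic} if its values are positive and distinct and it has a unique feasible subset of maximum value. We denote this subset of a sample $C$ by $\opt(C)$. Following \citet{cohen2019}, we consider distributions $D$ without ties: conditioned on the type, the value is atomless. Then $C\sim D^n$ is generic almost surely.

\paragraph{Problem definition.}
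The algorithm knows $n$ and $b$, and receives a training set $\train\sim D^n$. The items of an independent sample $C\sim D^n$ are then revealed in order, and each is irrevocably retained or discarded when it is revealed. The algorithm \emph{succeeds} if it retains all of $\opt(C)$.

\paragraph{Conventions.}
Throughout, $d$ exceeds a sufficiently large absolute constant, implicit constants are absolute, and $\log$ is to base $2$. We write $(a)_+=\max\{a,0\}$ and
\[
\xi=\frac{d\log\log d}{\log d}=o(d).
\]

\subsection{Results}

\subsubsection{The cost of overlap}

Our main result is the following lower bound, proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
Let $k\ge d^6$ and $n\ge2^dk$. There are quotas with sum $k$ and a distribution $D$ for which the following holds. Every online algorithm that succeeds with probability at least $1/2$, even a randomized one that knows $D$, retains in expectation at least
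\[
k\cdot2^{(d-\log_dk)_+-O(\xi)}
\]
items.
\end{theorem}

For example, take $n=2^dk$, $\delta=1/2$ and $d^6\le k\le2^{O(d)}$. With exclusive quotas, \eqref{eq:source} gives $O(k\log d)$ items. With overlapping quotas, $k\cdot2^{(1-o(1))d}$ are necessary. More generally, no bound of the form $k\cdot\mathrm{poly}(d)$ can hold for $k\ge d^6$ unless $k\ge d^{(1-o(1))d}$.

\subsubsection{A matching algorithm}

In Section~\ref{sec:alg} we show that the exponent is optimal for every $k\ge d^6$.

\begin{theorem}\label{thm:upper}
Let $k\ge d^6$. For every $n$ and all quotas with sum $k$, there is an algorithm that learns from $\train$ a threshold and a cap for each type, such that for every $D$:
\begin{itemize}
\item It succeeds with probability at least $1-2^{-d}$.
\item It retains at most $k\cdot2^{(d-\log_dk)_++O(\xi)}$ items.
\item If $k\ge(2^{17}d)^d$, it retains at most $(1+2^{1-d})k$ items.
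\end{itemize}
\end{theorem}

The two theorems match up to a factor $2^{O(\xi)}$ for all failure probabilities between $2^{-d}$ and $1/2$. Theorem~\ref{thm:upper} is a statistical guarantee, and we make no claim about the running time of the training phase.

\section{Stability of Optimal Solutions}\label{sec:stability}

We first show that two independent samples are close in a combinatorial sense. We then bound how much the optimum can vary over a family of close samples.

\paragraph{Formulation as an integer program.}
Let $A$ be the matrix that has a column for each type and $d$ additional unit columns for vacant seats. It has $N\le2^{d+1}$ columns. For a sample $C$, a type $\tau$ and $\theta\in[0,1]$, put
\[
F^C_\tau(\theta)=\min\bigl\{2k,\ \lvert\{c\in C:\tau(c)=\tau,\ v(c)>\theta\}\rvert\bigr\},
\]
and put $F^C_\tau=0$ for the vacancy columns. A vector $x\in\Z_{\ge0}^N$ with $Ax=b$ describes a feasible set: take the best $x_\tau$ items of each type $\tau$, or all of them if there are fewer. The value of this set is
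\begin{equation}\label{eq:val}
\mathrm{val}_C(x)=\sum_\tau\int_0^1\min\{x_\tau,F^C_\tau(\theta)\}\,d\theta .
\end{equation}
For generic $C$, let $x(C)$ count the items of each type in $\opt(C)$ and the seats it leaves vacant. Then $Ax(C)=b$, and $x(C)$ describes $\opt(C)$.

\subsection{Independent samples are close}

\begin{definition}[Close samples]
Samples $C,C'$ are \emph{$s$-close} if $\lvert F^C_\tau(\theta)-F^{C'}_\tau(\theta)\rvert\le s$ for all $\tau$ and $\theta$.
\end{definition}

\begin{lemma}\label{lem:close}
Let $s=\bigl\lceil\sqrt{8k\ln(2^{2d+3}k)}\,\bigr\rceil$. Two independent samples from $D^n$ are $s$-close with probability at least $1-2^{-d}$.
\end{lemma}

\begin{proof}
Condition on the union of the samples, so that they form a uniformly random split into two halves. Sort the items of each type by decreasing value. Suppose that $F^C_\tau(\theta)>F^{C'}_\tau(\theta)+s$, and consider the prefix of the list of type $\tau$ that ends at the $F^C_\tau(\theta)$-th item of $C$. It has length at most $4k$, and in it $C$ outnumbers $C'$ by more than $s$. By Hoeffding's inequality for sampling without replacement, a fixed prefix of length at most $4k$ has imbalance greater than $s$ with probability at most $2e^{-s^2/(8k)}$. Take a union bound over the at most $2^d\cdot4k$ such prefixes.
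\end{proof}

\subsection{Exchanges among many optimal solutions}

Given a family $\cC$ of generic samples, call a type $\tau$ \emph{$M$-volatile} if
\[
\max_{C\in\cC}x_\tau(C)-\min_{C\in\cC}x_\tau(C)\ge M .
\]
The classical sensitivity argument exchanges items between two optima. It loses a factor $d^{d/2}$, the Hadamard bound on a subdeterminant of $A$. We exchange items among many optima at once. This leaves room for small corrections of either sign on all volatile types, and lets us work modulo a lattice that these types generate.

For a lattice $L$, not necessarily of full rank, $\det L$ is the volume of a fundamental cell within $\spn L$, and $\det\{0\}=1$.

\begin{definition}[Generation at bounded cost]
Let $\Lambda\ge1$. A set $H$ of types \emph{$\Lambda$-generates} a lattice $L\subseteq\Z^d$ if every $p\in L$ equals $\sum_{\tau\in H}r_\tau\tau$ for some $r\in\Z^H$ with $\lVert r\rVert_\infty\le\Lambda\lVert p\rVert_2$. The types in $H$ need not belong to $L$.
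\end{definition}

\begin{lemma}[Exchange lemma]\label{lem:exchange}
Let $\cC$ be a family of pairwise $\sigma$-close generic samples, where $\sigma\ge1$. Let $H$ be a nonempty set of $M$-volatile types that $\Lambda$-generates a lattice $L$ of rank $\rho$. Then
\[
M\le2^{6d}\,\sigma\Lambda\cdot\det L\cdot d^{(d-\rho)/2}.
\]
\end{lemma}

We use the following standard fact. An \emph{elementary} vector of a subspace is a nonzero vector in it whose support is minimal under inclusion. A vector $g$ \emph{conforms} to $y$ if $g_\tau y_\tau>0$ whenever $g_\tau\ne0$.

\begin{proposition}[\citealp{rockafellar1969}]\label{prop:conformal}
Every vector $y$ in a subspace $V\subseteq\R^N$ is a sum of at most $N$ elementary vectors of $V$ that conform to $y$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
For each $\tau\in H$, choose two samples in $\cC$ that minimize and maximize $x_\tau$. List them as $C_1,\ldots,C_J$, where $J=2\lvert H\rvert\le2^{d+1}$, and let $x^i=x(C_i)$. Put
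\[
\Gamma=\det L\cdot d^{(d-\rho)/2},\qquad E=2\sqrt d\,N^2\sigma\Lambda\Gamma .
\]
Since $16J^3E\le2^{6d}\sigma\Lambda\Gamma$, it suffices to derive a contradiction from $M\ge16J^3E$.

\emph{Step 1: elementary vectors modulo $L$.}
Let $V=\{g\in\R^N:Ag\in\spn L\}$. We claim that every elementary vector of $V$ has a positive multiple $g$ with
\begin{equation}\label{eq:elem}
g\in\Z^N,\qquad Ag\in L,\qquad\lVert g\rVert_\infty\le\Gamma .
\end{equation}
Fix a column $a$ in its support. By minimality, the other columns in the support are linearly independent modulo $\spn L$. Extend these columns and a basis of $L$, using unit vectors, to an invertible $d\times d$ matrix $P$. By Cramer's rule, $\det(P)\,a$ is an integer combination of the columns of $P$. The added unit vectors have coefficient zero, because $a$ lies in the span of the other columns. This relation gives an integer multiple $g$ of our elementary vector with $Ag\in L$; here ``integer'' refers to the entries of $g$, and we may choose its sign. Up to sign, each nonzero entry of $g$ is the determinant of a matrix formed by the basis of $L$ and $d-\rho$ vectors from $\{0,1\}^d$. Hadamard's inequality bounds it by $\Gamma$.

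\emph{Step 2: an exchange for each pair.}
Fix $i<j$ and let $y=x^j-x^i\in\ker A\subseteq V$. By Proposition~\ref{prop:conformal}, $y=\sum_t\lambda_tg_t$ with at most $N$ terms, where $\lambda_t>0$ and each $g_t$ conforms to $y$ and satisfies \eqref{eq:elem}. Let
\[
g=\sum_{t:\,\lambda_t\ge2\sigma}\Bigl\lfloor\frac{\lambda_t}{2J}\Bigr\rfloor g_t .
\]
Then $g$ conforms to $y$, and $\lVert g-y/(2J)\rVert_\infty\le N\sigma\Gamma$. Moreover $J\lvert g_\tau\rvert\le\lvert y_\tau\rvert/2$, and $g_\tau\ne0$ implies $\lvert y_\tau\rvert\ge2\sigma$. Hence
\begin{equation}\label{eq:gap}
g_\tau\ne0\quad\Longrightarrow\quad J\lvert g_\tau\rvert+\sigma\le\lvert y_\tau\rvert .
\end{equation}
The vector $Ag=A(g-y/(2J))$ lies in $L$ and has Euclidean norm at most $\sqrt dN^2\sigma\Gamma$. So $Ag=Ar$ for an integer vector $r$ supported on $H$ with $\lVert r\rVert_\infty\le E/2$. Define $h^{ij}=g-r$, $h^{ji}=-h^{ij}$ and $h^{ii}=0$. For all $i,j$ we have $Ah^{ij}=0$ and
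\begin{equation}\label{eq:approx}
\bigl\lVert h^{ij}-(x^j-x^i)/(2J)\bigr\rVert_\infty\le E .
\end{equation}

\emph{Step 3: performing all exchanges.}
Let $z^i=x^i+\sum_jh^{ij}$. These are integer vectors with $Az^i=b$ and $\sum_iz^i=\sum_ix^i$. We claim that for every column $\tau$, all $z^i_\tau$ are nonnegative, and
\begin{equation}\label{eq:claim}
\sum_i\min\{z^i_\tau,f_i\}\ge\sum_i\min\{x^i_\tau,f_i\}
\qquad\text{whenever }\max_{i,j}\lvert f_i-f_j\rvert\le\sigma .
\end{equation}
We fix $\tau$ and omit it from the notation.

Suppose first that $\tau\notin H$, so that the corrections $r$ vanish at $\tau$. The number $z^i$ is the average over $j$ of $x^i+Jh^{ij}$, which lies between $x^i$ and $x^j$. Thus $z^i\ge0$. By concavity, it suffices to show for each pair $i,j$ that
\[
\min\{x^i+Jh^{ij},f_i\}+\min\{x^j-Jh^{ij},f_j\}\ge\min\{x^i,f_i\}+\min\{x^j,f_j\}.
\]
We may assume that $u=Jh^{ij}>0$. The first term gains $\min\{u,(f_i-x^i)_+\}$, and the second loses $\min\{u,(f_j-x^j+u)_+\}$. By \eqref{eq:gap} we have $x^j-x^i\ge u+\sigma$, so the gain is at least the loss.

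Suppose now that $\tau\in H$. Let $x^-$, $x^+$ and $\bar x$ be the minimum, maximum and mean of $x^1,\ldots,x^J$. Since $x^+-x^-\ge M$, the mean is at distance at least $M/J$ from both extremes. By \eqref{eq:approx}, $\lvert z^i-(x^i+\bar x)/2\rvert\le JE$. As $JE+\sigma\le M/(4J)$, we obtain
\begin{equation}\label{eq:inside}
x^-+\frac M{4J}+\sigma\ \le\ z^i\ \le\ x^+-\frac M{4J}-\sigma .
\end{equation}
In particular $z^i\ge0$. If every $f_i$ is at most $\min_jz^j$, then the left side of \eqref{eq:claim} is $\sum_if_i$. If every $f_i$ is at least $\max_jz^j$, then it is $\sum_ix^i$. In both cases \eqref{eq:claim} holds. Otherwise, \eqref{eq:inside} places $f=f_1$ in $[x^-+M/(4J),\,x^+-M/(4J)]$, and therefore
\[
J\min\{\bar x,f\}-\sum_i\min\{x^i,f\}=\min\Bigl\{\sum_i(x^i-f)_+,\ \sum_i(f-x^i)_+\Bigr\}\ge\frac M{4J}.
\]
Using concavity again,
\begin{align*}
\sum_i\min\{z^i,f_i\}&\ge\frac12\sum_i\min\{x^i,f\}+\frac J2\min\{\bar x,f\}-J(JE+\sigma)\\
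&\ge\sum_i\min\{x^i,f_i\}+\frac M{8J}-J(JE+2\sigma).
\end{align*}
Since $M\ge16J^3E$ and $E\ge2\sigma$, this proves \eqref{eq:claim}.

\emph{Step 4: the contradiction.}
Apply \eqref{eq:claim} with $f_i=F^{C_i}_\tau(\theta)$, integrate over $\theta$, and sum over $\tau$. By \eqref{eq:val},
\[
\sum_i\mathrm{val}_{C_i}(z^i)\ge\sum_i\mathrm{val}_{C_i}(x^i).
\]
Each $x^i$ is optimal for $C_i$, so each $z^i$ also describes the unique optimum $\opt(C_i)$. Now take $\tau\in H$ and an index $i$ that maximizes $x^i_\tau$. By \eqref{eq:inside}, the set described by $z^i$ has fewer items of type $\tau$ than $\opt(C_i)$, which is a contradiction.
\end{proof}

The exchange lemma is strongest for a lattice of large rank and small determinant. Every large set of types provides one, as we prove in Appendix~\ref{app:lattice}.

\begin{lemma}\label{lem:lattice}
Let $\mu=\log^2d$. Every nonempty set $H$ of types $\mu^{2d}$-generates a lattice $L$ with
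\[
\det L\le\mu^d\qquad\text{and}\qquad\rank L\ge\log\lvert H\rvert-O(d/\log d).
\]
\end{lemma}

\section{An Algorithm Based on Learned Thresholds}\label{sec:alg}

We now prove Theorem~\ref{thm:upper}. Let $s$ be as in Lemma~\ref{lem:close}; since $k\ge d^6$, we have $2s<k$. Let $\cC$ be the family of all generic samples that are $s$-close to $\train$. It contains $\train$ almost surely, and its members are pairwise $2s$-close. For each type $\tau$, the algorithm computes
\[
u_\tau=\max_{C'\in\cC}x_\tau(C')\le k,\qquad
\theta_\tau=\min\{\theta\ge0:F^{\train}_\tau(\theta)\le u_\tau+s\}.
\]
It retains an arriving item of type $\tau$ if its value exceeds $\theta_\tau$, unless it has already retained $u_\tau+2s$ items of this type.

\paragraph{Success probability.}
By Lemma~\ref{lem:close}, the input $C$ belongs to $\cC$ with probability at least $1-2^{-d}$. Suppose that it does. Then $F^C_\tau(\theta_\tau)\le u_\tau+2s<2k$, so every item of type $\tau$ above the threshold is retained. If $\theta_\tau=0$, these are all the items of the type. Otherwise $F^{\train}_\tau(\theta_\tau)=u_\tau+s$, and hence $F^C_\tau(\theta_\tau)\ge u_\tau\ge x_\tau(C)$. In either case the best $x_\tau(C)$ items of type $\tau$ are retained, and the algorithm succeeds.

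\paragraph{Number of retained items.}
The algorithm retains at most $\sum_\tau(u_\tau+2s)\le2^{d+1}k$ items. This is the required bound if $k<2^{10d}$, because then $\log_dk=O(\xi)$. Assume therefore that $k\ge2^{10d}$, and let $M=k/4^d$, so that $2s\le10\sqrt{k\ln k}\le M$. Let $H$ be the set of $M$-volatile types. For $\tau\notin H$ we have $u_\tau\le x_\tau(\train)+M$. The number of retained items is thus at most
\begin{equation}\label{eq:count}
\lvert\opt(\train)\rvert+2^d\cdot2M+k\lvert H\rvert\le k\bigl(1+2^{1-d}+\lvert H\rvert\bigr).
\end{equation}
Suppose that $H\ne\emptyset$. Lemma~\ref{lem:exchange} with $\sigma=2s$, $L=\{0\}$ and $\Lambda=1$ gives
\[
k/\ln k\le100\cdot2^{16d}d^d,
\]
which implies $k<(2^{17}d)^d$. Together with \eqref{eq:count}, this proves the third claim of the theorem. It also shows that $\ln k\le2^d$.

Next apply Lemma~\ref{lem:exchange} to the lattice of Lemma~\ref{lem:lattice}, whose rank we denote by $\rho$. This gives
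\[
k/\ln k\le100\cdot2^{16d}\mu^{6d}d^{d-\rho}.
\]
Taking logarithms to base $d$ yields $\rho\le d-\log_dk+O(\xi)$, and so $\log\lvert H\rvert\le d-\log_dk+O(\xi)$. Substituting in \eqref{eq:count} proves the second claim.\qed

\section{The Lower Bound}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We give the properties integer \emph{weights}, and supply many \emph{converter} items that can trade seats for other seats of the same total weight. The quotas then behave like a single knapsack equation with widely spread coefficients.

\subsection{Converters}

We need the anti-Hadamard matrices of \citet{hastad1994} and \citet{alon1997}. It matters here that they have determinant $\pm1$, so we include a proof in Appendix~\ref{app:matrix}.

\begin{lemma}\label{lem:matrix}
Let $\ell\ge7$ and $m=2^\ell-1$. There is a matrix $G\in\{0,1\}^{m\times m}$ with $\det G=\pm1$ such that the largest absolute value $q$ of an entry of $G^{-1}$ satisfies
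\[
m(\ell-6)/2\le\log q\le m\ell/2 .
\]
\end{lemma}

\paragraph{Parameters.}
Assume for now that $k\le d^d$. Take $\ell=\lfloor\log(d/\log^2d)\rfloor$, and let $m,G,q$ be as in the lemma. Put
\[
K=\Bigl\lfloor\frac k{6d^3}\Bigr\rfloor,\quad
T=\max\{t\in\Z_{\ge0}:100q^t\le\sqrt K\},\quad
r=\lceil\sqrt d\,\rceil,\quad
B=d-mT-2r-3 .
\]
Here $K\ge d^3/7$, so $T$ is well defined. Since $\ell=\log d-O(\log\log d)$ and $\log_dk\le d$,
\[
mT\le\frac{\log k}{\ell-6}\le\log_dk+O(\xi).
\]
Consequently,
\begin{equation}\label{eq:params}
B\ge d-\log_dk-O(\xi),\qquad T=O(\log^2d),\qquad\log q=O(d/\log d).
\end{equation}
If $k>d^d$ or $B<2$, then $(d-\log_dk)_+=O(\xi)$ and the theorem is immediate: let $k_1=k-d+1$ and give every item only the first property, so that the optimum has at least $k/2$ items. From now on $k\le d^d$ and $B\ge2$. Let $I=B+T-1$.

The weight of a vector $u$ means the sum of its coordinates multiplied by the weights of the corresponding properties.

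\begin{lemma}\label{lem:converters}
There are a set of at most $d-2$ properties with integer weights, and a set of at most $d$ types on these properties, called converters, such that the following hold.
\begin{enumerate}
\item Every converter has weight zero.
\item There are $I+1$ special properties, with unit vectors $e_0,\ldots,e_I$, whose weights satisfy $w_0=1$ and $w_i=Q_iw_{i-1}$. Here $Q_i=2$ for $1\le i<B$, and $Q_i=\pm q$ for $B\le i\le I$.
\item Every integer vector $u=\sum_{i=0}^Iu_ie_i$ of weight zero is an integer combination of converters whose coefficients have absolute value at most $2d\lVert u\rVert_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We arrange that for $1\le i\le I$,
\begin{equation}\label{eq:step}
e_i-Q_ie_{i-1}\text{ is an integer combination of converters with coefficients in }[-\lvert Q_i\rvert,\lvert Q_i\rvert].
\end{equation}

\emph{Powers of two.} Start with $e_0,\ldots,e_{B-1}$, of weights $1,2,\ldots,2^{B-1}$. We can afford only $o(d)$ auxiliary properties to link them. For each multiple $a$ of $r$ with $0\le a<B$, add a property $e'_a$ of weight $2^a$. For $1\le i<B$, let $a(i)$ be the largest multiple of $r$ smaller than $i$. The signed vectors
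\[
\psi_a=e_a-e'_a,\qquad\varphi_i=e_i-\bigl(e'_{a(i)}+e_{a(i)}+e_{a(i)+1}+\cdots+e_{i-1}\bigr)
\]
have weight zero. Furthermore, $e_i-2e_{i-1}$ equals $\varphi_i-\psi_{i-1}$ if $r$ divides $i-1$, and equals $\varphi_i-\varphi_{i-1}$ otherwise.

To remove the signs, add a property $h_c$ for each residue $c$ modulo $r+1$. Choose its weight so that
\[
t_c=h_c+\sum_{0\le i<B,\ i\equiv c}e_i
\]
has weight zero. The converters are the vectors $t_c$, $t_a-\psi_a$ and $t_i-\varphi_i$, with the subscript of $t$ read modulo $r+1$. These are nonzero $0/1$ vectors, because $i-a(i)\le r$ and so none of $a(i),\ldots,i-1$ is congruent to $i$. Each $\psi_a$ and each $\varphi_i$ is a difference of two converters, which gives \eqref{eq:step} for $i<B$. So far we have used at most $B+2r+1$ properties and at most that many converters.

\emph{Powers of $q$.} Choose $j_0,i_0$ such that $\tilde q=(G^{-1})_{j_0i_0}$ has absolute value $q$. For $i=B,\ldots,I$ in turn, add $m$ new properties, and let $e_i$ be the $i_0$-th of them. Add as converters the $m$ columns of $G$, placed on the new properties, with $e_{i-1}$ added to column $j_0$. The weights of the new properties are $-w_{i-1}$ times row $j_0$ of $G^{-1}$. Then the new converters have weight zero, and $Q_i=-\tilde q$. Combining them with the coefficients in column $i_0$ of the integer matrix $G^{-1}$ gives $e_i+\tilde qe_{i-1}$, which proves \eqref{eq:step}. The numbers of properties and of converters are now at most $B+2r+1+mT=d-2$.

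\emph{Proof of item 3.} For $1\le i\le I$ let
\[
c_i=\sum_{j\ge i}u_jw_j/w_i=-\sum_{j<i}u_jw_j/w_i .
\]
The first expression shows that $c_i$ is an integer. The second shows that $\lvert c_iQ_i\rvert\le2\lVert u\rVert_\infty$, since $\lvert w_j\rvert$ at least doubles at each step. Finally $u=\sum_{i=1}^Ic_i(e_i-Q_ie_{i-1})$, and \eqref{eq:step} applies.
\end{proof}

\subsection{The hard instance}

Add one more property, the \emph{counter}, of weight zero. Items are of three kinds:
\begin{itemize}
\item \emph{Inputs}, whose types are $e_0,\ldots,e_I$.
\item \emph{Converters}, whose types are those of Lemma~\ref{lem:converters}.
\item \emph{Probes}. For $0\le j<2^B$, a probe of index $j$ has the counter property, and has property $e_i$ whenever bit $i$ of $j$ is $1$. Its weight is $j$.
\end{itemize}
No type is of two kinds, since only probes have the counter and inputs have nonzero weight.

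The counter has quota $K$. The properties of Lemma~\ref{lem:converters} have the quota vector
\[
4dK\sum_{\text{converter types }t}t\ +\ K\sum_{i=0}^Ie_i\ +\ Ke_{B-1}.
\]
Call all these seats \emph{active}. There are at most $5d^3K$ of them. At least one property is still unused, and we divide the remaining seats, of which there are at least $k/6\ge d$, among the unused properties. No item has such a property.

Under $D$, each input type has probability $K/n$. The remaining probability, which is at least $1/2$, is divided equally among the converter and probe types. With $\eta=1/(2k4^d)$ and $U_c$ uniform in $[0,1]$, the value of an item $c$ is
\[
v(c)=\tfrac14\Bigl(1_{[c\text{ is an input}]}+\eta\lVert\tau(c)\rVert_1+\eta^2\pi(c)+\eta^3U_c\Bigr),
\]
where $\pi(c)=4^B-j^2$ for a probe of index $j$, and $\pi(c)=0$ otherwise. Over a feasible set, the coefficient of each power of $\eta$ sums to a number in $[0,k4^d]$, and the first three sums are integers. Hence the optimum maximizes the following quantities lexicographically: the number of inputs, the number of occupied seats, $\sum\pi(c)$, and $\sum U_c$.

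Let $Z_i$ be the number of inputs of type $e_i$ in $C$, and define
\[
Y=K2^{B-1}+\sum_{i=0}^Iw_i(K-Z_i),\qquad j^*=\lfloor Y/K+1/2\rfloor .
\]
Call a generic sample $C$ \emph{typical} if (a) every converter type and probe type occurs at least $8dK$ times, (b) $Z_i\le2K$ for all $i$, and (c) $\lvert Y-K2^{B-1}\rvert\le K2^{B-2}$.

\begin{lemma}\label{lem:structure}
The sample $C\sim D^n$ is typical with probability at least $0.99$. If it is typical, then $\opt(C)$ contains at least $K/2$ probes of index $j^*$.
\end{lemma}

\begin{proof}
Each type in (a) has expected count at least $n/2^{d+1}\ge k/2\ge16dK$, and $\Ex[Z_i]=K$. By Chernoff bounds, (a) or (b) fails with probability at most $2^de^{-2dK}+de^{-K/3}=o(1)$. For (c), note that $\Ex[Y]=K2^{B-1}$ and $\lvert w_I\rvert=2^{B-1}q^T\le2^{B-1}\sqrt K/100$. The variance of $Y$ is at most $K\sum_iw_i^2\le\frac43Kw_I^2$, so by Chebyshev's inequality (c) fails with probability less than $0.001$.

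Let $C$ be typical. Up to order, there is exactly one list of $K$ integers that sum to $Y$ and differ pairwise by at most one. Call it \emph{balanced}. Its entries lie in $[0,2^B-1]$ by (c), and at least half of them equal $j^*$. Take all inputs, and $K$ probes whose indices form the balanced list. Let $p$ be the sum of the types of these probes, without the counter coordinate. The vector
\[
u=\sum_{i=0}^I(K-Z_i)e_i+Ke_{B-1}-p
\]
has weight zero, and $\lVert u\rVert_\infty\le2K$ by (b). By Lemma~\ref{lem:converters}, $u=\sum_ty_tt$ for integers $\lvert y_t\rvert\le4dK$. By (a), we can add $4dK+y_t$ converters of each type $t$. The resulting set contains all inputs and fills the active seats exactly.

By the lexicographic order, $\opt(C)$ also contains all inputs and fills the active seats exactly. The counter forces it to have $K$ probes, and comparing weights shows that their indices sum to $Y$. Among such lists of indices, the balanced one is the unique minimizer of $\sum j^2$, and we have seen that it is attainable. Hence $\opt(C)$ uses the balanced list.
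\end{proof}

\subsection{The optimum cannot be predicted}

\begin{lemma}\label{lem:anti}
Conditioned on any first $\lfloor n/2\rfloor$ items, $\Pr[j^*=j]=O(q2^{T-B})$ for every integer $j$.
\end{lemma}

\begin{proof}
Let $Z'_i$ count the inputs of type $e_i$ among the last $n'=\lceil n/2\rceil$ items. Under the conditioning, the event $j^*=j$ confines $\sum_iw_iZ'_i$ to $K$ given integers.

We first replace these counts by independent ones. Let $X_0,\ldots,X_I$ be Poisson with mean $n'K/n\ge K/2$. Let $X_\infty$ be Poisson with mean $n'(1-(I+1)K/n)\ge n'/2$, and take all these variables independent. Then $Z'$ has the law of $X=(X_0,\ldots,X_I)$ conditioned on $X_\infty+\sum_{i\le I}X_i=n'$. By Stirling's formula, this event has probability at least $1/(e\sqrt{n'})$. A Poisson variable of mean $\lambda$ has point probabilities at most $\lambda^{-1/2}$. Applying this to $X_\infty$ gives $\Pr[Z'=z]\le4\Pr[X=z]$ for every $z$.

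Let $\beta=\sqrt{2/K}$, which bounds the point probabilities of each $X_i$. For every positive integer $Q$, each residue class of $X_i$ modulo $Q$ has probability at most $1/Q+\beta$. Indeed, set aside the most likely point of the class. By unimodality, the probability of any other point of the class is at most the average over the $Q$ consecutive integers that start at it and extend toward the most likely point. These blocks of integers are disjoint.

An equation $\sum_iw_iX_i=a$ determines $X_0$ modulo $\lvert Q_1\rvert$. Given $X_0$, it determines $X_1$ modulo $\lvert Q_2\rvert$, and so on. Given $X_0,\ldots,X_{I-1}$, it determines $X_I$. Its probability is therefore at most
\[
\beta\prod_{i=1}^I\Bigl(\frac1{\lvert Q_i\rvert}+\beta\Bigr)
\le\frac\beta{\lvert w_I\rvert}(1+2\beta)^d(1+q\beta)^T
=O\Bigl(\frac{2^{T-B}}{\sqrt K\,q^T}\Bigr).
\]
Here we used $\beta=O(d^{-3/2})$, and $q\beta\le1$ when $T\ge1$. Multiply by $4K$, and use $q^{T+1}>\sqrt K/100$, which holds by the maximality of $T$.
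\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an algorithm that succeeds with probability at least $1/2$. Let $W$ be the set of indices $j$ for which it retains at least $K/8$ probes of index $j$ among the first $\lfloor n/2\rfloor$ items.

The unordered sample determines $j^*$, $\opt(C)$ and whether $C$ is typical. Given the unordered sample, the order is uniform. If $C$ is typical, then by Lemma~\ref{lem:structure} and Hoeffding's inequality, with probability $1-e^{-\Omega(K)}$ at least $K/8$ probes of index $j^*$ in $\opt(C)$ arrive in the first half. A successful run retains them all. Thus
\[
\Pr[j^*\in W]\ge\tfrac12-0.01-o(1)\ge\tfrac13 .
\]
On the other hand, $W$ is determined by the first half, the training set and the coins of the algorithm, and these are jointly independent of the second half. Lemma~\ref{lem:anti} gives $\Pr[j^*\in W]\le O(q2^{T-B})\Ex[\lvert W\rvert]$. The expected number of retained items is therefore at least
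\[
\frac K8\Ex[\lvert W\rvert]=\Omega\bigl(K2^{B-T}/q\bigr)\ge k\cdot2^{d-\log_dk-O(\xi)},
\]
by \eqref{eq:params} and $K=\Omega(k/d^3)$.
\end{proof}

\appendix
\section{Deferred Proofs}

\subsection{Many types generate a dense lattice}\label{app:lattice}

\paragraph{Technical notation.}
Norms in this subsection are Euclidean. A sublattice $\cM\subseteq\cL$ is \emph{primitive} if $\cM=\cL\cap\spn\cM$. In that case $\cL/\cM$ denotes the projection of $\cL$ onto the orthogonal complement of $\spn\cM$. It is a lattice of determinant $\det\cL/\det\cM$.

\begin{proposition}[Reverse Minkowski theorem; \citealp{regev2024}]\label{prop:rm}
Let $\cL$ be a lattice of rank $\nu\ge1$ all of whose sublattices have determinant at least $1$, and let $t\ge10(\log\nu+2)$. Then
\[
\sum_{y\in\cL}e^{-\pi t^2\lVert y\rVert^2}\le\frac32 .
\]
In particular, $\cL$ has at most $\frac32e^{\pi t^2R^2}$ points of norm at most $R$.
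\end{proposition}

\begin{lemma*}[restatement of Lemma~\ref{lem:lattice}]
Let $\mu=\log^2d$. Every nonempty set $H$ of types $\mu^{2d}$-generates a lattice $L$ with $\det L\le\mu^d$ and $\rank L\ge\log\lvert H\rvert-O(d/\log d)$.
\end{lemma*}

\begin{proof}
Let $H_0\subseteq H$ be maximal among the subsets whose subset sums are all distinct, and let $\nu=\lvert H_0\rvert$. These sums lie in $\{0,\ldots,\nu\}^d$, so $2^\nu\le(\nu+1)^d$ and $\nu\le2d\log d$. By maximality, every $\tau\in H$ is a combination of $H_0$ with coefficients in $\{0,\pm1\}$. To keep track of coefficients, consider the lattice
\[
\cL=\Bigl\{\Bigl(\sum_{\tau\in H_0}r_\tau\tau,\ r\Bigr):r\in\Z^{H_0}\Bigr\}\subseteq\Z^{d+\nu},
\]
which has rank $\nu$. Let $\Pi$ be the projection onto the first $d$ coordinates. Every $\tau\in H$ has a lift $\hat\tau\in\cL$ with $\Pi\hat\tau=\tau$ and $\lVert\hat\tau\rVert^2\le d+\nu\le3d\log d$.

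Choose a sublattice $\cM\subseteq\cL$ that minimizes $\mu^{-\rank\cM}\det\cM$. This is the usual choice behind the canonical filtration of Stuhler and Grayson; see \citet{regev2024}. The minimum exists because the squared determinants are positive integers. The minimizer is primitive, since otherwise $\cL\cap\spn\cM$ would be better. We set $L=\Pi\cM$ and $\rho=\rank L\le d$.

\emph{The rank.}
By minimality, every sublattice of $\cL/\cM$ of rank $j$ has determinant at least $\mu^j$. Apply Proposition~\ref{prop:rm} to $\mu^{-1}(\cL/\cM)$, unless this lattice is $\{0\}$. In either case, the lifts $\hat\tau$ fall into at most
\[
\tfrac32\exp\bigl(O(\log^2d)\cdot3d\log d/\mu^2\bigr)=2^{O(d/\log d)}
\]
cosets of $\cM$. The types whose lifts share a coset lie in one translate of $\spn L$. An affine subspace of dimension $\rho$ contains at most $2^\rho$ points of $\{0,1\}^d$, because some $\rho$ coordinates determine its points. Hence $\lvert H\rvert\le2^{\rho+O(d/\log d)}$.

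\emph{The determinant.}
Minimality also gives
\begin{equation}\label{eq:quot}
\det(\cM/\cN)\le\mu^{\rank\cM-\rank\cN}\qquad\text{for every primitive }\cN\subseteq\cM .
\end{equation}
Let $\cK=\cM\cap\ker\Pi$. Then $\Pi$ maps $\cM/\cK$ bijectively onto $L$ and does not increase lengths. Since $L\subseteq\Z^d$,
\begin{equation}\label{eq:sandwich}
1\le\det L\le\det(\cM/\cK)\le\mu^\rho .
\end{equation}

\emph{The coefficients.}
The singular values of $\Pi$ on $\spn(\cM/\cK)$ are at most $1$. By \eqref{eq:sandwich} their product is at least $\mu^{-\rho}$, so each of them is at least $\mu^{-\rho}$. Thus, if $y\in\cM$ and $\Pi y=p$, the component of $y$ orthogonal to $\spn\cK$ has norm at most $\mu^d\lVert p\rVert$.

It remains to shorten the component in $\spn\cK$. Let $\cN\subseteq\cK$ be primitive, with $j=\rank\cK-\rank\cN\ge1$. By \eqref{eq:quot} and \eqref{eq:sandwich},
\[
\det(\cK/\cN)=\frac{\det(\cM/\cN)}{\det(\cM/\cK)}\le\mu^{j+\rho}.
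\]
By Minkowski's first theorem, $\cK/\cN$ has a nonzero vector of length at most $\sqrt j\,\mu^{1+\rho/j}\le\sqrt\nu\,\mu^{d+1}$. Start from $\cN=\{0\}$, and repeatedly adjoin to $\cN$ a lift of a shortest nonzero vector of $\cK/\cN$. This keeps $\cN$ primitive, and produces a basis of $\cK$ whose Gram--Schmidt vectors have length at most $\sqrt\nu\,\mu^{d+1}$. Rounding along this basis, from the last vector to the first, shows that every point of $\spn\cK$ is within $\nu\mu^{d+1}$ of $\cK$.

Consequently every nonzero $p\in L$ has a preimage $(p,r)\in\cM$ of norm at most
\[
\mu^d\lVert p\rVert+\nu\mu^{d+1}\le\mu^{2d}\lVert p\rVert,
\]
where we used $\lVert p\rVert\ge1$. The vector $r$ gives the required coefficients. For $p=0$, take $r=0$.
\end{proof}

\subsection{Ill-conditioned unimodular matrices}\label{app:matrix}

\begin{lemma*}[restatement of Lemma~\ref{lem:matrix}]
Let $\ell\ge7$ and $m=2^\ell-1$. There is a matrix $G\in\{0,1\}^{m\times m}$ with $\det G=\pm1$ such that the largest absolute value $q$ of an entry of $G^{-1}$ satisfies $m(\ell-6)/2\le\log q\le m\ell/2$.
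\end{lemma*}

\begin{proof}
We follow \citet{hastad1994} and \citet{alon1997}. List the subsets of $\{1,\ldots,\ell\}$ as $\alpha_0=\emptyset,\alpha_1,\ldots,\alpha_m$, by nondecreasing size and with $\lvert\alpha_i\setminus\alpha_{i-1}\rvert=1$. To obtain such a list, use within each size the revolving-door Gray code, in which consecutive sets differ by one swap. Relabel the elements in each code so that its first set contains the last set of the previous size. Put $\gamma_i=\alpha_i\cap\alpha_{i-1}$, so that $\lvert\gamma_i\rvert=\lvert\alpha_i\rvert-1$.

For subsets $\alpha,\beta$, let $\chi_\alpha(\beta)=(-1)^{\lvert\alpha\cap\beta\rvert}$. Let $f_0=1$. For $i\ge1$, let $f_i(\beta)$ be $\chi_{\alpha_i}(\beta)$ if $\beta\cap\gamma_i=\emptyset$, and $\chi_{\alpha_{i-1}}(\beta)$ otherwise. Define
\[
G_{i,\beta}=\frac{1-f_i(\beta)}2\qquad(1\le i\le m,\ \beta\ne\emptyset).
\]
The indicator of $\beta\cap\gamma_i=\emptyset$ is $2^{-\lvert\gamma_i\rvert}\sum_{\gamma\subseteq\gamma_i}\chi_\gamma(\beta)$, and therefore
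\begin{equation}\label{eq:fourier}
f_i=\chi_{\alpha_{i-1}}+2^{-\lvert\gamma_i\rvert}\sum_{\gamma\subseteq\gamma_i}\bigl(\chi_{\alpha_i\setminus\gamma}-\chi_{\alpha_{i-1}\setminus\gamma}\bigr).
\end{equation}
The sets in this sum are distinct, and those with $\gamma\ne\emptyset$ precede $\alpha_{i-1}$ in the list.

By \eqref{eq:fourier}, the matrix $(f_i(\beta))$ of order $2^\ell$ is a triangular matrix times the Hadamard matrix $(\chi_{\alpha_j}(\beta))$. The absolute value of its determinant is
\[
\prod_{i=1}^m2^{1-\lvert\alpha_i\rvert}\cdot2^{\ell2^{\ell-1}}=2^m .
\]
Row $0$ and column $\emptyset$ of this matrix consist of ones. Subtracting row $0$ from the other rows shows that the same quantity equals $2^m\lvert\det G\rvert$. Hence $\det G=\pm1$. The entries of $G^{-1}$ are then minors of $G$ up to sign, and Hadamard's inequality gives $q\le m^{m/2}\le2^{m\ell/2}$.

For the lower bound, let $i_1$ be the first index with $\lvert\alpha_{i_1}\rvert=3$. Let $x$ be column $i_1$ of $G^{-1}$, extended by $x_\emptyset=-\sum_{\beta\ne\emptyset}x_\beta$. Then $\langle f_{i_1},x\rangle=-2$, and $\langle f_i,x\rangle=0$ for all other $i$. Put $y_j=\langle\chi_{\alpha_j},x\rangle$. By \eqref{eq:fourier}, $y_j=0$ for $j<i_1$, $\lvert y_{i_1}\rvert=8$, and for $i>i_1$,
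\[
\lvert y_i\rvert\ge(2^{\lvert\gamma_i\rvert}-1)\lvert y_{i-1}\rvert-\sum_{j<i-1}\lvert y_j\rvert .
\]
Suppose inductively that $\lvert y_j\rvert\ge2\lvert y_{j-1}\rvert$ for $1\le j<i$. Then the last sum is at most $\lvert y_{i-1}\rvert$. Since $\lvert\gamma_i\rvert\ge2$, we get
\[
\lvert y_i\rvert\ge(2^{\lvert\gamma_i\rvert}-2)\lvert y_{i-1}\rvert\ge2^{\lvert\alpha_i\rvert-2}\lvert y_{i-1}\rvert,
\]
which continues the induction. It follows that
\[
\log\lvert y_m\rvert\ge\sum_{\lvert\alpha\rvert\ge3}(\lvert\alpha\rvert-2)\ge\sum_\alpha(\lvert\alpha\rvert-2)=2^\ell(\ell/2-2).
\]
Finally $\lvert y_m\rvert\le\lVert x\rVert_1\le2mq$ and $\log(2m)\le2^\ell$, so $\log q\ge2^\ell(\ell/2-3)\ge m(\ell-6)/2$.
\end{proof}

\end{document}
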